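\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cR}{\mathcal R}
\newcommand{\tO}{\tilde O}
\DeclareMathOperator{\poly}{poly}

\begin{document}
\title{\bf Random Actions Suffice for Local Planning\\ with Linear Function Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider planning in a discounted Markov decision process with local access to a simulator, when the action-value function of every policy is close to a linear function of $d$ given features. Existing planners for this problem explore by running the policies that they are optimizing. We show that exploration needs neither optimization nor rewards. Our explorer only returns to saved state-action pairs and acts at random from there. From its data, a near-optimal policy can be computed for every realizable reward, in polynomial time and without any further query.

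For effective horizon $H$ and sub-optimality $\kappa$, the query cost is $\tO(d^2H^5/\kappa^2)$. It does not depend, even logarithmically, on the number of states, the number of actions, or the norms of the features and weights. Under misspecification $\epsilon$, the method attains the optimal error floor $\tO(\epsilon\sqrt dH)$. The guarantee extends to nonlinear function classes. Our analysis rests on the fact that suitable optimal stopping problems along random rollouts have the same value as some stationary policy, and are therefore realizable.
\end{abstract}

\section{Introduction}

A planner uses a simulator of a Markov decision process (MDP) to find a good policy. In a large MDP, both its number of queries and its computation should be independent of the number of states. Most simulators cannot be started at an arbitrary state, but they can save a state and restore it later. \citet{yin22} showed that such \emph{local access} permits efficient planning under \emph{$Q_\pi$-realizability}, the assumption that the action-value functions of all policies are linear in given features.

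Their planner keeps a small \emph{core set} of saved state-action pairs and runs policy iteration from it. Whenever a rollout meets a new feature direction, the planner enlarges the set and starts over. The later planner of \citet{weisz22} also explores with the policies that it is optimizing. In both cases the states that are found depend on the reward, and the number of enlargements depends on a bound on the weights.

A leading empirical example of exploration from saved states is much simpler. Go-Explore \citep{ecoffet21} keeps an archive of novel states, returns to them, and takes random actions. We ask whether this is provably enough, in the following strong sense.

\begin{definition}[Reward-free local planning]
In the first phase, the agent may query the initial state or any state returned earlier, with any action, and it receives only a sample of the next state. In the second phase, the simulator is removed. The agent is given a reward function and must output a near-optimal policy for it.
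\end{definition}

There are reasons to expect a negative answer. $Q_\pi$-realizability allows two pairs with equal features to lead to disjoint parts of the state space. It does not even let us find a set that spans the reachable features. For example, a binary tree with zero reward is realizable for any features, so a new direction can be hidden at one leaf. Reward-free exploration is exponentially hard if only optimal values are linear \citep{wang20}. Finally, one-step transition data that cover all feature directions can be insufficient even under $Q_\pi$-realizability \citep{wang21}.

We show that the answer is positive. Our contributions are the following.
\begin{itemize}
\item We give an explorer that sees no reward, estimates no value, and runs a single fixed policy, such as the uniform one. We also give a polynomial-time planner that turns its data into a $\kappa$-optimal policy for every realizable reward. To our knowledge, this is the first polynomial reward-free guarantee under $Q_\pi$-realizability alone.
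\item The query cost is $\tO(d^2H^5/\kappa^2)$, where $H=1/(1-\gamma)$, and no norm bound is assumed. Even for one known reward, this removes the norm bounds from the best previous result and saves a factor of $H$. The tolerance to misspecification remains optimal up to logarithmic factors.
\item We introduce a \emph{virtual stopping problem}, which shows that the choice of action does not matter at the states that random exploration fails to cover. The argument does not use linearity. It also applies to classes of bounded eluder dimension and to state aggregation.
\end{itemize}

\section{Related work}

Table~\ref{tab} lists the closest results. The \emph{error floor} is the smallest sub-optimality that is guaranteed at misspecification $\epsilon$.

\begin{table}[ht]
\centering
\caption{Planning in discounted MDPs under $Q_\pi$-realizability, up to logarithmic factors.}\label{tab}
\small
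\begin{tabular}{lccccc}
\toprule
 & Access & Reward-free & Norm-free & Queries & Error floor\\
\midrule
\citet{lattimore20} & random & no & yes & $d^2H^8/\kappa^2$ & $\epsilon\sqrt dH^2$\\
\citet{yin22}, LSPI & local & no & no & $d^3H^8/\kappa^2$ & $\epsilon\sqrt dH^2$\\
\citet{yin22}, \textsc{Politex} & local & no & no & $d^3H^9/\kappa^4$ & $\epsilon\sqrt dH$\\
\citet{weisz22} & local & no & no & $d^2H^6/\kappa^2$ & $\epsilon\sqrt dH$\\
\textbf{This work} & local & \textbf{yes} & \textbf{yes} & $d^2H^5/\kappa^2$ & $\epsilon\sqrt dH$\\
\midrule
Lower bound \citep{weisz22} & random & & & $d^2H^3/\kappa^2$ & $\epsilon\sqrt dH$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Random and local access}
If all features are known and every pair can be queried, an optimal design provides a core set, although computing it requires enumerating the states \citep{lattimore20}. We take the notion of a good set from \citet{yin22}, along with the idea of comparing the planner with a virtual policy that knows true values elsewhere. Their comparison needs the rollouts of each successive policy to remain in the good set. Ours needs this only for the fixed policy. \citet{mhammedi24} study local access with general function classes, under coverability conditions on the dynamics.

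\paragraph{Online access and offline data}
\citet{weisz23} discovered that a finite-horizon $Q_\pi$-realizable MDP becomes linear when the states at which actions hardly matter are skipped with a default policy. They derived a sample-efficient online algorithm. \citet{mhammedi25} gave an oracle-efficient one, and \citet{ke26} a polynomial-time one for deterministic dynamics. These algorithms are guided by the reward.

\citet{tkachuk24} applied skipping to stored trajectories under concentrability, and \citet{zheng26} gave a polynomial-time offline algorithm under all-policy realizability. Both treat finite horizons and take the data as given. Our regression targets are a form of skipping, an idea that we owe to this line of work. Our data need not satisfy concentrability.

\paragraph{Reward-free exploration}
The problem was posed by \citet{jin20}. It has been solved for linear MDPs \citep{wang20,wagenmaker22} and under Bellman completeness conditions \citep{zanette20,chen22}. Those assumptions make one-step Bellman backups representable, which $Q_\pi$-realizability does not.

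\paragraph{Techniques}
Reducing control to iterated optimal stopping is classical \citep{bensoussan84}, as is solving stopping problems by regression \citep{longstaff01}. \citet{dong24} studies entropy-regularized stopping. \citet{foster25} use the second-order error of regularized policies to control extrapolation, and \citet{sidford18} use monotone lower estimates of values. Our core sets are volumetric spanners \citep{hazan16}, built greedily in the manner of \citet{kumar05} and analyzed by sample compression \citep{littlestone86}.

\section{Preliminaries}

The MDP has a countable state space $\cS$, a finite action space $\cA$, a transition kernel $P$, an initial state $\rho$, and a discount factor $\gamma\in(0,1)$. We write $H=1/(1-\gamma)$ and $[n]=\{1,\dots,n\}$. A reward is a function $r:\cS\times\cA\to[0,1]$. Policies are stationary and may be randomized. The value functions $V_\pi,Q_\pi,V^*,Q^*$ are the usual discounted ones, and we suppress their dependence on $r$. For a function $f$ on pairs and a bounded function $V$ on states, let
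\[
f(s,\pi)=\sum_a\pi(a|s)f(s,a),\qquad Q[V](s,a)=r(s,a)+\gamma\sum_{s'}P(s'|s,a)V(s').
\]
Computation is measured in operations on real numbers. The notation $\tO$ hides only powers of logarithms of $d$, $H$, $1/\kappa$ and $1/\delta$, where $\delta$ is the failure probability.

\paragraph{Default policy}
Fix any known policy $\mu$, for instance the uniform one. A \emph{rollout} from $z=(s_0,a_0)$ is a sequence $s_1,a_1,\dots,s_n,a_n$ with $s_t\sim P(\cdot|s_{t-1},a_{t-1})$ and $a_t\sim\mu(\cdot|s_t)$. It costs $n$ queries. We write $\E_z$ for expectation under this process, continued indefinitely.

For $G\subseteq\cS$, let $V_G^*$ be the optimal value among the policies that equal $\mu$ outside $G$. It is the fixed point of
\[
(T_GV)(s)=\begin{cases}\max_aQ[V](s,a),&s\in G,\\ Q[V](s,\mu),&s\notin G.\end{cases}
\]
In particular, $Q_G^*:=Q[V_G^*]$ is the action-value function of a policy.

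\paragraph{Linear function approximation}
The agent can evaluate a map $\phi:\cS\times\cA\to\R^d$ at the states that it has seen. The features may be unbounded.

\begin{assumption}[$Q_\pi$-realizability with error $\epsilon$]\label{asm}
For the reward under consideration and each policy $\pi$, some $w\in\R^d$ satisfies $|Q_\pi(s,a)-w^\top\phi(s,a)|\le\epsilon$ at all pairs $(s,a)$.
\end{assumption}

\section{Algorithm}

\paragraph{Core set and good set}
A core set $\cC$ is a finite list of pairs. The matrix $\Phi_\cC$ has their features as its rows. The good set of $\cC$ is
\[
G(\cC)=\big\{s:\ \text{for each }a,\ \phi(s,a)=\Phi_\cC^\top c\ \text{ for some $c$ with }\|c\|_2\le1\big\}.
\]
The procedure $\textsc{Spanner}(X)$ extracts a core set from a finite list $X$ of pairs. It starts with $\cC$ empty and has two steps.
\begin{enumerate}
\item While some feature of $X$ lies outside the span of the features of $\cC$, add the pair whose feature is farthest from that span.
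\item While $\max_{x\in X}\phi(x)^\top(\Phi_\cC^\top\Phi_\cC)^\dagger\phi(x)>1$, add the maximizer.
\end{enumerate}
Ties go to the earliest pair in $X$. If all features are zero, the procedure returns the first pair.

\subsection{Exploration}

Algorithm~\ref{alg:explore} repeatedly runs $\mu$ from the latest core set and compresses what it sees into a new core set. One more round covers all of these sets at once. There are no restarts.

\begin{algorithm}[ht]
\caption{\textsc{Explore}}\label{alg:explore}
\begin{algorithmic}[1]
\STATE \textbf{Subroutine} $\textsc{Extend}(Z)$: run $m_0|Z|$ rollouts, each from an independent uniform element of $Z$. Let $X$ list $\{\rho\}\times\cA$, followed by $\{s_t\}\times\cA$ for each rollout and each $t\in[n]$. Return $\textsc{Spanner}(X)$.
\STATE $\cC_0\leftarrow\textsc{Spanner}(\{\rho\}\times\cA)$
\FOR{$k=1,\dots,n$}
\STATE $\cC_k\leftarrow\textsc{Extend}(\cC_{k-1})$
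\ENDFOR
\STATE $\cC\leftarrow\textsc{Extend}(\cC_0\cup\dots\cup\cC_{n-1})$
\STATE \textbf{return} $\cC$ and $m$ fresh rollouts from each $z\in\cC$
\end{algorithmic}
\end{algorithm}

\subsection{Fitted stopping iteration}

Write $G=G(\cC)$, and regard a departure from $\mu$ as an intervention. Suppose that $v:G\to\R$ is a lower bound on the value of intervening. We call $v$ an \emph{obstacle}. Deciding when to intervene is then a stopping problem along rollouts of $\mu$, so it can be evaluated on the stored data. Its solution gives a higher obstacle.

The subroutine $\textsc{Fit}(p,v)$ takes stopping probabilities $p:\cS\to[0,1]$ that vanish outside $G$. With $p_t=p(s_t)$, $r_t=r(s_t,a_t)$ and a smoothing parameter $\alpha>0$, it gives each stored rollout the target
\begin{equation}\label{eq:target}
Y=r_0+\sum_{t=1}^n\gamma^t\prod_{l=1}^{t-1}(1-p_l)\,\Big[p_t\big(v(s_t)-\alpha\log p_t\big)+(1-p_t)r_t\Big].
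\end{equation}
The first term in the bracket is zero when $p_t=0$. Let $y_z$ be the average target of the rollouts from $z\in\cC$. The subroutine returns the least-squares weights $\Phi_\cC^\dagger y$.

Algorithm~\ref{alg:plan} raises the obstacle in $n$ stages. Each stage moves from the old obstacle to the new one in $J$ small steps.

\begin{algorithm}[ht]
\caption{\textsc{Fitted Stopping Iteration}}\label{alg:plan}
\begin{algorithmic}[1]
\STATE \textbf{Input:} the output of \textsc{Explore} and a reward $r$
\STATE $u_0\leftarrow-\lambda$,\quad $v_0\leftarrow-\lambda$,\quad $w\leftarrow\textsc{Fit}(0,v_0)$
\FOR{$i=1,\dots,n$}
\STATE $u_i(s)\leftarrow\max_aw^\top\phi(s,a)-\lambda-2\eta$,\quad $v_i\leftarrow\max\{v_{i-1},u_i\}$
\FOR{$j=1,\dots,J$}
\STATE $u\leftarrow u_{i-1}+\frac jJ(u_i-u_{i-1})$,\quad $v\leftarrow v_{i-1}+\frac jJ(v_i-v_{i-1})$
\STATE $p(s)\leftarrow\mathbf 1\{s\in G\}\min\big\{1,\ \exp\big(\frac{u(s)-w^\top\phi(s,\mu)}{\alpha}-1\big)\big\}$
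\STATE $w\leftarrow\textsc{Fit}(p,v)$
\ENDFOR
\ENDFOR
\STATE \textbf{return} the policy $\hat\pi$ that is greedy for $w^\top\phi$ on $G$ and equals $\mu$ elsewhere
\end{algorithmic}
\end{algorithm}

\section{Theoretical guarantees}

Given $\kappa\in(0,H]$ and $\delta\in(0,1)$, set
\begin{gather}
D=\lceil4d\log(2d)\rceil,\qquad L=\log(800H\sqrt D),\qquad\eta=\frac{\kappa}{52LH},\qquad\xi=\frac\eta{\sqrt D},\label{eq:par1}\\
\alpha=50\eta,\qquad\lambda=\alpha L,\qquad n=\lceil H\log(8H/\xi)\rceil,\qquad J=\lceil2H/\eta\rceil.\label{eq:par2}
\end{gather}
Let $m=\lceil c_0dH^2\eta^{-2}\log(DH/(\eta\delta))\rceil$, where $c_0$ is a large absolute constant. Let $m_0$ be the least integer with $m_0\ge2D$ and
\begin{equation}\label{eq:m0}
(nDm_0+1)^D\exp\big(-\eta m_0/(8H)\big)\le\delta/(2n+2).
\end{equation}

\begin{theorem}[Main result]\label{thm:main}
Fix a set $\cR$ of rewards whose linear span has dimension at most $d$. The algorithms do not need to know $\cR$. Suppose that each $r\in\cR$ satisfies Assumption~\ref{asm} with
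\[
\epsilon\le\frac{\xi}{16}=\frac{\kappa}{832\,LH\sqrt D}.
\]
Then, with probability at least $1-\delta$ over one run of Algorithm~\ref{alg:explore}, the output of Algorithm~\ref{alg:plan} satisfies
\[
V^*(\rho)-V_{\hat\pi}(\rho)\le\kappa\qquad\text{simultaneously for all }r\in\cR.
\]
The query cost is $\tO(d^2H^5/\kappa^2)$, and each algorithm uses $\poly(d,H,1/\kappa,|\cA|,\log(1/\delta))$ operations.

In particular, $\cR$ may consist of any single reward with the stated error. It may also be the set of \emph{all} rewards that satisfy Assumption~\ref{asm} with $\epsilon=0$.
\end{theorem}

We prove Theorem~\ref{thm:main} in Appendix~\ref{app:main}. Linearity serves only to extrapolate from core sets and to bound covering numbers, which leads to a more general statement.

Let $\cF$ be a class of functions $\cS\times\cA\to[0,H]$. Say that a set of pairs $\cC$ \emph{controls} a pair $x$ if any $f,f'\in\cF$ with $|f-f'|\le\xi$ on $\cC$ satisfy $|f(x)-f'(x)|\le\eta/2$.

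\begin{theorem}[General function classes]\label{thm:general}
Let $0<\xi\le\eta$ and $L=\log(800H\eta/\xi)$, with $52L\eta\le1$. Let $\cF$ be finite, and suppose that every finite set of pairs has a subset of size at most $D$ that controls all its elements, where $D\ge1$. Let $\cR$ be a finite set of rewards, for each of which every $Q_\pi$ is uniformly within $\xi/16$ of a member of $\cF$.

Then the variants of Algorithms~\ref{alg:explore} and~\ref{alg:plan} in Appendix~\ref{app:general} use $\poly(D,H,1/\xi,\log(|\cF||\cR||\cA|/\delta))$ reward-free queries. With probability at least $1-\delta$, they achieve $V^*(\rho)-V_{\hat\pi}(\rho)\le52L\eta H$ for all $r\in\cR$.
\end{theorem}

We make no claim about computation in Theorem~\ref{thm:general}. Two special cases are worth stating.
\begin{itemize}
\item Suppose that $\cF$ has eluder dimension at most $D$ at scale $\eta/2$ \citep{russo13}. Then we can take $\xi=\eta/(2\sqrt D)$. Indeed, a pair that is not controlled by a set of at most $D$ pairs is $\eta/2$-independent of them, so greedy selection stops within $D$ steps.
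\item Suppose that the states are partitioned into $N$ cells, and that each $Q_\pi(\cdot,a)$ varies by at most $\epsilon$ within a cell. This is an approximate form of $Q_\pi$-irrelevance \citep{li06}. Take the functions of cell and action with values on an $\epsilon$-grid, $D=N|\cA|$, and $\xi=\eta/2=16\epsilon$. The explorer saves one pair for each cell and action and acts randomly from these pairs, as an idealized Go-Explore would. The error floor is $O(\epsilon H\log(2H))$.
\end{itemize}

\paragraph{Query cost and sub-optimality}
Theorem~\ref{thm:main} has error floor $\tO(\epsilon\sqrt dH)$. \citet{weisz22} prove the following for $\gamma\ge7/12$, $d\ge3$, $\delta\le0.08$ and $\kappa$ below a small multiple of $H$. Even with a single reward and random access, any planner needs
\[
\max\big\{\exp(\Omega(d\epsilon^2H^2/\kappa^2)),\ \Omega(d^2H^3/\kappa^2)\big\}
\]
queries in the worst case. Thus our error floor and our dependence on $d$ and $\kappa$ are optimal up to logarithmic factors. A factor of $H^2$ separates our query cost from this lower bound.

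\paragraph{Proof sketch}
The proof has three steps.

\paragraph{Step 1: Recognizing policy values}
Assumption~\ref{asm} applies only to values of policies. We recognize them by an elementary fact about the set of value functions (compare \citealp{dadashi19}).

\begin{lemma}\label{lem:sandwich}
Let $U$ be bounded and $\zeta\ge0$. Suppose that $Q[U](s,\mu)\le U(s)\le\max_aQ[U](s,a)+\zeta$ for all $s$. Then some policy $\pi$ has $\|U-V_\pi\|_\infty\le\zeta H$.
\end{lemma}
\begin{proof}
At each state, mix $\mu$ with a greedy action so that $|Q[U](s,\pi)-U(s)|\le\zeta$. The map $V\mapsto Q[V](\cdot,\pi)$ is a $\gamma$-contraction with fixed point $V_\pi$.
\end{proof}

\paragraph{Step 2: Virtual stopping}
The next lemma holds in every MDP. It constructs a policy that is nearly optimal, yet has almost the same value as the best restricted policy wherever rollouts \emph{of $\mu$} stay on familiar ground.

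\begin{lemma}\label{lem:virtual}
Let $G,G'\subseteq\cS$ and $\Delta\ge0$, with $V^*-V_G^*\le\Delta$ on $G'$. Let $\tau=\inf\{t\ge1:s_t\notin G'\}$. There is a policy $\tilde\pi$ such that, at every pair $z$,
\[
Q_{\tilde\pi}(z)\ge Q^*(z)-\gamma\Delta\qquad\text{and}\qquad0\le Q_{\tilde\pi}(z)-Q_G^*(z)\le H\,\E_z[\gamma^\tau].
\]
\end{lemma}

Rollouts from $\cC_k$ rarely leave the next good set. Hence $Q_{\tilde\pi}$ and $Q_G^*$ nearly agree on $\cC_k$. Both are realizable, so they nearly agree on all of $G(\cC_k)$. The loss $V^*-V_G^*$ therefore contracts by a factor $\gamma$ from level $k+1$ to level $k$, up to an additive error. After $n$ levels it is small at $\rho$. The good sets never have to stop growing, which is why no norm bound is needed.

\paragraph{Step 3: Fitting only policy values}
An arbitrary stopping rule need not have a realizable value. The target \eqref{eq:target} is a Newton step for a smoothed stopping problem. Its error at a state is proportional to the probability of stopping there. A rollout stops at most once, so these errors do not accumulate with the horizon. This keeps the mean of each target within the range of Lemma~\ref{lem:sandwich}. Every regression therefore has a nearly linear mean, and the error of one regression is never multiplied by $\sqrt d$ in the next.

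\section{Conclusion}

Under $Q_\pi$-realizability, local planning separates into exploration that ignores the reward and optimization that ignores the simulator. Returning to a spanning set of saved pairs and following one fixed policy is enough for the first part, and it costs nothing in tolerance to misspecification beyond logarithmic factors. We have not determined the optimal power of $H$ for the reward-free problem.

\appendix
\section*{Appendix}

In both theorems, the parameters satisfy
\begin{equation}\label{eq:facts}
H\alpha e^{-L}=\xi/16,\qquad H\gamma^n\le\xi/8,\qquad\xi\le\eta,\qquad L\ge6,\qquad52L\eta\le1.
\end{equation}
We often use the comparison principle: if $T$ is a monotone contraction and $TW\le W$, then the fixed point of $T$ is at most $W$. We write $e_z(\cC')$ for the probability that a rollout from $z$ has $s_t\notin G(\cC')$ for some $t\in[n]$.

\section{Properties of the core sets}

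\begin{lemma}\label{lem:spanner}
The output $\cC'$ of $\textsc{Spanner}(X)$ has at most $D$ elements. Every state $s$ with $\{s\}\times\cA\subseteq X$ belongs to $G(\cC')$.
\end{lemma}
\begin{proof}
For $\phi$ in the span of the core features, $\phi^\top(\Phi_{\cC'}^\top\Phi_{\cC'})^\dagger\phi$ is the least value of $\|c\|_2^2$ subject to $\Phi_{\cC'}^\top c=\phi$. The stopping conditions thus give the second claim.

For the first claim, we may assume that the features of $X$ have rank $k\ge1$. Let $b_1,\dots,b_k$ be the Gram--Schmidt basis of the features picked in the first step, and let $\ell_i$ be the distance attained at the $i$-th pick. The greedy choice gives $|b_i^\top\phi(x)|\le\ell_i$ for all $x\in X$. Use the coordinates $b_i^\top\phi/\ell_i$, which does not affect the second step. All features then lie in $[-1,1]^k$, and the first $k$ picks form a unit triangular matrix.

Let $\Sigma$ be the sum of the outer products of the picked features. Its determinant is $1$ after the first step, and each later pick at least doubles it. After $N$ picks in total,
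\[
2^{N-k}\le\det\Sigma\le(\operatorname{tr}\Sigma/k)^k\le N^k.
\]
Thus $2^N\le(2N)^d$. With $x=N/d$, this gives $x\log2\le\log(2d)+\log x\le\log(2d)+x/e$, and so $x\le4\log(2d)$.
\end{proof}

\begin{lemma}\label{lem:extrap}
Let $|\cC'|\le D$, let $\|f-w^\top\phi\|_\infty\le\epsilon'$ for some $w$, and let $y\in\R^{\cC'}$. Then, for $s\in G(\cC')$ and $a\in\cA$,
\[
|\phi(s,a)^\top\Phi_{\cC'}^\dagger y-f(s,a)|\le\big\|y-f|_{\cC'}\big\|_2+2\sqrt D\,\epsilon'.
\]
\end{lemma}
\begin{proof}
The vector $c=(\Phi_{\cC'}^\top)^\dagger\phi(s,a)$ satisfies $\|c\|_2\le1$ and $\Phi_{\cC'}^\top c=\phi(s,a)$. The left side equals $|c^\top y-f(s,a)|$. Finally, $|c^\top f|_{\cC'}-f(s,a)|\le(\|c\|_1+1)\epsilon'\le2\sqrt D\epsilon'$.
\end{proof}

\begin{lemma}\label{lem:escape}
With probability at least $1-\delta/2$, every call $\cC'=\textsc{Extend}(Z)$ in Algorithm~\ref{alg:explore} satisfies $\sum_{z\in Z}e_z(\cC')\le\eta/(4H)$.
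\end{lemma}
\begin{proof}
Condition on the history before the call. Its $N=m_0|Z|\le nDm_0$ rollouts are independent and identically distributed. For $I\subseteq[N]$ with $|I|\le D$, let $\cC_I$ be the output of \textsc{Spanner} on the sublist that comes from $\rho$ and the rollouts in $I$. Deleting pairs that are never picked does not change the run of \textsc{Spanner}. Hence $\cC'=\cC_I$ for some such $I$, and by Lemma~\ref{lem:spanner} none of the $N$ rollouts leaves $G(\cC_I)$.

Fix $I$ and condition on its rollouts. If $\sum_ze_z(\cC_I)>\eta/(4H)$, each other rollout leaves $G(\cC_I)$ with probability greater than $\eta/(4H|Z|)$. There are at least $N/2$ other rollouts, so they all stay inside with probability at most $\exp(-\eta m_0/(8H))$. Take a union bound over at most $(N+1)^D$ sets $I$ and over the $n+1$ calls, and apply \eqref{eq:m0}.
\end{proof}

\section{Analysis of the explorer}\label{app:explore}

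\begin{proof}[Proof of Lemma~\ref{lem:virtual}]
Define the virtual obstacle $\bar v=\max\{V_G^*,\,V^*-\Delta\}$. Let $U$ be the fixed point of the monotone contraction
\[
TW=\max\{\bar v,\ Q[W](\cdot,\mu)\}.
\]
Thus $U$ is the value of following $\mu$ and stopping optimally with payoff $\bar v$. Since $U\ge\bar v$,
\begin{equation}\label{eq:lower}
Q[U]\ge Q_G^*\qquad\text{and}\qquad Q[U]\ge Q^*-\gamma\Delta.
\end{equation}
Maximizing over actions gives $\max_aQ[U](\cdot,a)\ge\max\{V_G^*,V^*-\gamma\Delta\}\ge\bar v$. Together with $U=TU$, this yields
\[
Q[U](\cdot,\mu)\le U\le\max_aQ[U](\cdot,a).
\]
By Lemma~\ref{lem:sandwich} with $\zeta=0$, we have $U=V_{\tilde\pi}$ for a policy $\tilde\pi$. Then $Q[U]=Q_{\tilde\pi}$, and \eqref{eq:lower} gives both lower bounds.

For the upper bound, start $\mu$ at $s$, let $\tau_0=\inf\{t\ge0:s_t\notin G'\}$, and put $h(s)=\E[\gamma^{\tau_0}]$. Let $W=V_G^*+Hh$. On $G'$ we have $\bar v=V_G^*\le W$. Outside $G'$ we have $h=1$, so $\bar v\le H\le W$. At every state,
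\[
Q_G^*(s,\mu)\le V_G^*(s)\qquad\text{and}\qquad\gamma\,\E[h(s_1)\mid s_0=s]\le h(s).
\]
Thus $TW\le W$, and so $U\le W$. It follows that
\[
Q[U](z)\le Q_G^*(z)+H\gamma\,\E_z[h(s_1)]=Q_G^*(z)+H\,\E_z[\gamma^\tau].\qedhere
\]
\end{proof}

The explorer needs only the following property of the function class.
\begin{itemize}
\item[(P1)] Let $0\le k<n$, and let $\pi,\pi'$ be policies with
\[
|Q_\pi(z)-Q_{\pi'}(z)|\le H\big(e_z(\cC_{k+1})+e_z(\cC)+\gamma^n\big)\qquad\text{for all }z\in\cC_k.
\]
Then $|Q_\pi-Q_{\pi'}|\le\eta$ on $G(\cC_k)\times\cA$.
\end{itemize}

\begin{proposition}\label{prop:cover}
If (P1) holds, then $V^*(\rho)-V_G^*(\rho)\le2\eta H$ for $G=G(\cC)$.
\end{proposition}
\begin{proof}
Let $G_k=G(\cC_k)\cap G$, which contains $\rho$. Let $\Delta_k=\sup_{G_k}(V^*-V_G^*)\in[0,H]$. For $k<n$, apply Lemma~\ref{lem:virtual} with $G'=G_{k+1}$ and $\Delta=\Delta_{k+1}$. We have $\E_z[\gamma^\tau]\le e_z(\cC_{k+1})+e_z(\cC)+\gamma^n$, so (P1) applies to $Q_{\tilde\pi}$ and $Q_G^*$. Therefore
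\[
Q^*-\gamma\Delta_{k+1}\le Q_{\tilde\pi}\le Q_G^*+\eta\qquad\text{on }G_k\times\cA.
\]
On $G_k\subseteq G$ we have $V_G^*=\max_aQ_G^*(\cdot,a)$. Hence $\Delta_k\le\gamma\Delta_{k+1}+\eta$, and $\Delta_0\le\eta H+\gamma^nH\le2\eta H$.
\end{proof}

\section{Analysis of the planner}\label{app:plan}

Fix the reward and the set $G=G(\cC)$.

\subsection{The smoothed stopping problem}

Define
\[
\psi(x)=\begin{cases}\alpha e^{x/\alpha-1},&x\le\alpha,\\ x,&x\ge\alpha.\end{cases}
\]
This function is convex and continuously differentiable, with $\psi'(x)=\min\{1,e^{x/\alpha-1}\}$. Checking the two cases gives
\begin{equation}\label{eq:psi}
\psi(x)\ge x,\qquad\psi(x)\ge\alpha\psi'(x),\qquad\psi(x)=x\psi'(x)-\alpha\psi'(x)\log\psi'(x).
\end{equation}
Moreover, $\psi''\le\psi'/\alpha$ except at $x=\alpha$, and $\log\psi'$ is $(1/\alpha)$-Lipschitz.

For a bounded obstacle $v:G\to\R$, define $U^v$, $Q^v=Q[U^v]$ and $q^v=Q^v(\cdot,\mu)$ by
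\begin{equation}\label{eq:ideal}
U^v=q^v+\mathbf 1_G\,\psi(v-q^v).
\end{equation}
The expression $q+\psi(v-q)$ is nondecreasing in $q$ and in $v$, and it increases by $c$ when both increase by $c$. Thus \eqref{eq:ideal} is the fixed-point equation of a monotone $\gamma$-contraction. Comparison gives $U^v\ge V_\mu\ge0$ and, for $c\ge0$,
\begin{equation}\label{eq:mono}
v\le v'\le v+c\quad\Longrightarrow\quad U^v\le U^{v'}\le U^v+c.
\end{equation}
The same implication holds for $Q^v$. We call $v$ \emph{admissible} if $v(s)\le\max_aQ^v(s,a)-\lambda$ for all $s\in G$.

For an input $(p,v)$ of \textsc{Fit}, define $\tilde U$, $\tilde Q=Q[\tilde U]$ and $\tilde q=\tilde Q(\cdot,\mu)$ by
\begin{equation}\label{eq:lin}
\tilde U=(1-p)\tilde q+p\,(v-\alpha\log p).
\end{equation}
Unrolling this equation for $n$ steps shows that the target \eqref{eq:target} satisfies
\begin{equation}\label{eq:trunc}
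|\E_zY-\tilde Q(z)|\le\gamma^n\|\tilde U\|_\infty.
\end{equation}

\begin{lemma}\label{lem:newton}
Let $v$ be admissible. Let $p=\mathbf 1_G\,\psi'(x)$, where $x:G\to\R$ satisfies $|x-(v-q^v)|\le\theta\le\alpha/2$. Then:
\begin{itemize}
\item[(a)] $0\le Q^v-\tilde Q\le\theta^2/\alpha$ at every pair.
\item[(b)] $\tilde q\le\tilde U\le\max_a\tilde Q(\cdot,a)+\alpha e^{-L}$ at every state. Consequently, $\|\tilde U-V_\pi\|_\infty\le\xi/16$ for some policy $\pi$.
\end{itemize}
\end{lemma}
\begin{proof}
By the last identity in \eqref{eq:psi}, on $G$ equation \eqref{eq:lin} reads
\begin{equation}\label{eq:tangent}
\tilde U=\tilde q+\psi(x)+p\,(v-\tilde q-x).
\end{equation}

(a) Let $B=\psi(v-q^v)-\psi(x)-p\,(v-q^v-x)$ on $G$, and $B=0$ elsewhere. Between $x$ and $v-q^v$ we have $0\le\psi''\le\sqrt e\,p/\alpha$. Taylor's formula gives $0\le B\le p\,\theta^2/\alpha$. Subtracting the equations for $U^v$ and $\tilde U$ shows that $W=U^v-\tilde U$ solves
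\[
W(s)=B(s)+(1-p(s))\,\gamma\sum_{a,s'}\mu(a|s)P(s'|s,a)W(s').
\]
The right side is a contraction in $W$, and it preserves the set of functions with values in $[0,\theta^2/\alpha]$. Its fixed point lies in that set, which proves (a).

(b) Outside $G$ we have $\tilde U=\tilde q$, so both inequalities hold. On $G$, part (a) gives $v-\tilde q-x\ge v-q^v-x\ge-\alpha$. Since $\psi(x)\ge\alpha p$, equation \eqref{eq:tangent} yields $\tilde U\ge\tilde q$.

Let $\tilde M=\max_a\tilde Q(\cdot,a)$. The function $\psi$ lies above its tangent, and $q\mapsto q+\psi(v-q)$ is nondecreasing. Hence
\[
\tilde U\le\tilde q+\psi(v-\tilde q)\le\tilde M+\psi(v-\tilde M).
\]
Admissibility and (a) give $v-\tilde M\le-\lambda+\alpha/4$, so the last term is at most $\alpha e^{-L}$. The final claim follows from Lemma~\ref{lem:sandwich} and \eqref{eq:facts}.
\end{proof}

Taking $x=v-q^v$ gives $\tilde U=U^v$. Thus every admissible obstacle satisfies
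\begin{equation}\label{eq:adm}
0\le Q^v\le H+\eta\qquad\text{and}\qquad U^v\le\max_aQ^v(\cdot,a)+\eta.
\end{equation}

\subsection{The iteration}

Call a call to \textsc{Fit} \emph{regular} if $r\in\cR$ and one of the following holds.
\begin{itemize}
\item It has $p=0$.
\item Its $p$ and $v$ are given by lines 4, 6 and 7 of Algorithm~\ref{alg:plan}, for some $i,j$ and some weight vectors, each of which satisfies $|w^\top\phi|\le2H$ on $G\times\cA$. In addition, $0\le v-u\le4\eta$ on $G$.
\end{itemize}
The set of regular calls depends on $G$ and $\cR$, but not on the stored rollouts. The planner needs only the following property.
\begin{itemize}
\item[(P2)] If a regular call has $\|\tilde U-V_\pi\|_\infty\le\xi/16$ for some policy $\pi$, then the fitted function is within $\eta$ of $\tilde Q$ on $G\times\cA$.
\end{itemize}

\begin{proposition}\label{prop:plan}
If (P2) holds, then $V_G^*-V_{\hat\pi}\le(\lambda+10\eta)H$ at every state.
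\end{proposition}
\begin{proof}
We show by induction that, after each call to \textsc{Fit}, the current $u,v,w$ satisfy
\begin{equation}\label{eq:inv}
v\text{ is admissible},\qquad0\le v-u\le4\eta\text{ on }G,\qquad|w^\top\phi-Q^v|\le2\eta\text{ on }G\times\cA.
\end{equation}
By \eqref{eq:adm}, this also gives $|w^\top\phi|\le H+3\eta\le2H$ on $G\times\cA$.

\emph{First call.} The obstacle $v_0=u_0=-\lambda$ is admissible because $Q^{v_0}\ge0$. The call has $\tilde U=V_\mu$, so by (P2) its output is within $\eta$ of $Q_\mu$. By \eqref{eq:ideal}, $0\le Q^{v_0}-Q_\mu\le H\psi(-\lambda)\le\eta$. This proves \eqref{eq:inv}.

\emph{Start of stage $i$.} Let $M=\max_aQ^{v_{i-1}}(\cdot,a)$. The accuracy of $w$ and the admissibility of $v_{i-1}$ give
\begin{equation}\label{eq:stage}
M-\lambda-4\eta\le u_i\le v_i\le M-\lambda\qquad\text{on }G.
\end{equation}
Every obstacle $v$ of this stage lies between $v_{i-1}$ and $v_i$. By \eqref{eq:mono}, $v\le M-\lambda\le\max_aQ^v(\cdot,a)-\lambda$, so $v$ is admissible. The bound $0\le v-u\le4\eta$ holds at both ends of the stage, and hence throughout it. Also, $0\le v_i-v_{i-1}\le M\le2H$, since $v_{i-1}\ge-\lambda$. Each inner step therefore raises $v$ by at most $\eta$.

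\emph{An inner step.} By \eqref{eq:mono}, the old function $w^\top\phi$ is within $3\eta$ of the new $Q^v$ on $G\times\cA$. The algorithm uses $p=\mathbf 1_G\psi'(x)$ with $x=u-w^\top\phi(\cdot,\mu)$, so $|x-(v-q^v)|\le7\eta\le\alpha/2$. The call is regular, and Lemma~\ref{lem:newton}(b) shows that (P2) applies. By Lemma~\ref{lem:newton}(a), the new function is within $\eta+49\eta^2/\alpha\le2\eta$ of $Q^v$. This completes the induction.

\emph{Progress.} On $G$ we have $U^{v_i}\ge v_i$, since $\psi(x)\ge x$. Outside $G$ we have $U^{v_i}=q^{v_i}\ge q^{v_{i-1}}$. With \eqref{eq:stage}, these give
\[
U^{v_i}\ge T_GU^{v_{i-1}}-(\lambda+4\eta).
\]
Since $U^{v_0}\ge0$, iterating yields $V_G^*-U^{v_n}\le\gamma^nH+(\lambda+4\eta)H\le(\lambda+5\eta)H$.

\emph{The output.} On $G$, \eqref{eq:inv} and \eqref{eq:adm} give
\[
Q^{v_n}(\cdot,\hat\pi)\ge\max_aQ^{v_n}(\cdot,a)-4\eta\ge U^{v_n}-5\eta.
\]
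Outside $G$ we have $Q^{v_n}(\cdot,\hat\pi)=U^{v_n}$. Hence $V_{\hat\pi}\ge U^{v_n}-5\eta H$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

All calls to \textsc{Fit} share one data set, so we need a uniform deviation bound. The obstacle $v$ depends on up to $n$ weight vectors. The algorithm computes $p$ from $u$ so that all but three weight vectors affect the target only through a term of size $O(\eta)$.

\begin{lemma}\label{lem:uniform}
Condition on $\cC$. With probability at least $1-\delta/2$, every regular call satisfies $\|y-(\E_zY)_{z\in\cC}\|_2\le\eta/4$.
\end{lemma}
\begin{proof}
First fix any statistic of a rollout that is bounded by $b$ in absolute value. Let $X\in\R^\cC$ contain the deviations of its sample means from their expectations. The coordinates of $X$ are independent and sub-Gaussian with variance proxy $b^2/m$. Hence $\E\exp(mX_z^2/(4b^2))\le\sqrt2$, and Markov's inequality gives
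\begin{equation}\label{eq:conc}
\mathbb P\big(\|X\|_2^2>4b^2(D+t)/m\big)\le e^{-t}\qquad(t>0).
\end{equation}

Write $Y=Y'+Y''$, where $Y'$ is \eqref{eq:target} with $u$ in place of $v$, and
\[
Y''=\sum_{t=1}^n\gamma^t\prod_{l<t}(1-p_l)\,p_t\,(v-u)(s_t).
\]
The weights $\prod_{l<t}(1-p_l)p_t$ sum to at most one, so $|Y''|\le4\eta$. Since $|u|\le4H$ and $|\alpha p\log p|\le1$, we also have $|Y'|\le6H$. Calls with $p=0$ have $Y''=0$ and depend only on $r$.

For given $i$ and $j$, the statistic $Y'$ is determined by $r$ and at most three linear functions on $G\times\cA$. These define $u_{i-1}$, $u_i$ and the current estimate. The statistic $Y''$ is determined by at most $n+1$ such functions. Each function, and also $r$, lies in a sup-norm ball of radius $2H$ in a space of dimension at most $d$. By the volume argument, any set of $k$-tuples of these functions contains a $\sigma$-net of size at most $(1+4H/\sigma)^{kd}$.

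Suppose that every function changes by at most $\sigma$. Then $u$ and $v$ change by at most $\sigma$, $p$ by at most $2\sigma/\alpha$, and $\alpha p\log p$ by at most $2\sigma$. The product $\prod_{l<t}(1-p_l)$ changes by at most $2t\sigma/\alpha$. Thus $Y'$ and $Y''$ change by $O(H^3\sigma/\alpha)$ on every rollout. Take $\sigma$ to be a small constant times $\eta^2/(H^3\sqrt D)$. Passing to the nets then changes the deviation vector by at most $\eta/8$ in Euclidean norm.

Let $\iota=\log(DH/(\eta\delta))$. Including the choices of $i$ and $j$, the logarithms of the sizes of the two nets are $O(d\iota)$ and $O(nd\iota)$. Also, $D=O(d\iota)$. By \eqref{eq:conc} and a union bound, with probability at least $1-\delta/2$, the squared deviations on the nets are at most
\[
O(H^2d\iota/m)\ \text{ for }Y',\qquad O(\eta^2nd\iota/m)\ \text{ for }Y''.
\]
We have $n\le1+H(L+\log(1/\eta))$ and $L\eta\le1$, so $\eta^2n=O(H)$. For large $c_0$, both bounds are at most $(\eta/16)^2$.
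\end{proof}

Assume that the events of Lemmas~\ref{lem:escape} and~\ref{lem:uniform} hold. They have joint probability at least $1-\delta$. Fix any $r\in\cR$.

\paragraph{Property (P1)}
The function $f=Q_\pi-Q_{\pi'}$ is within $\xi/8$ of a linear function. Lemma~\ref{lem:escape} applies to the calls that produce $\cC_{k+1}$ and $\cC$, and the inputs of both contain $\cC_k$. The hypothesis of (P1) therefore gives
\[
\big\|f|_{\cC_k}\big\|_2\le\frac\eta4+\frac\eta4+\sqrt DH\gamma^n\le\frac{5\eta}8.
\]
Lemma~\ref{lem:extrap} with $y=0$ yields $|f|\le5\eta/8+\eta/4\le\eta$ on $G(\cC_k)\times\cA$.

\paragraph{Property (P2)}
Under its hypothesis, $\tilde Q$ is within $\xi/8$ of a linear function and $\|\tilde U\|_\infty\le2H$. By \eqref{eq:trunc} and Lemma~\ref{lem:uniform},
\[
\big\|y-\tilde Q|_\cC\big\|_2\le\eta/4+2H\gamma^n\sqrt D\le\eta/2.
\]
Lemma~\ref{lem:extrap} bounds the error on $G\times\cA$ by $\eta/2+\eta/4\le\eta$.

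\paragraph{Sub-optimality}
Propositions~\ref{prop:cover} and~\ref{prop:plan} give
\begin{equation}\label{eq:final}
V^*(\rho)-V_{\hat\pi}(\rho)\le(50L+12)\eta H\le52L\eta H,
\end{equation}
and the right side equals $\kappa$.

\paragraph{Costs}
Algorithm~\ref{alg:explore} runs at most $2nDm_0+Dm$ rollouts. Each uses $n$ queries and starts at a state seen before. By \eqref{eq:m0}, $m_0=\tO(dH/\eta)$. The total is
\[
\tO(d^2H^3/\eta+d^2H^3/\eta^2)=\tO(d^2H^5/\kappa^2).
\]
Each call to \textsc{Spanner} makes $O(D)$ passes over its input. Algorithm~\ref{alg:plan} makes $O(nJ)$ passes over the stored rollouts, and it needs $r,u,v,p$ only there. A pass costs $\poly(d)|\cA|$ operations per state.

\paragraph{All exactly realizable rewards}
If $r$ satisfies Assumption~\ref{asm} with $\epsilon=0$, then
\[
r(s,a)=f(s,a)-\gamma\sum_{s'}P(s'|s,a)f(s',\mu)
\]
for the bounded linear function $f=Q_\mu$. The bounded functions of the form $w^\top\phi$ form a space of dimension at most $d$, and the displayed map from $f$ to $r$ is linear. These rewards therefore span a space of dimension at most $d$. \qed

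\section{Proof of Theorem~\ref{thm:general}}\label{app:general}

Use the parameters \eqref{eq:par2} and make three changes to the algorithms.
\begin{itemize}
\item $\textsc{Spanner}(X)$ returns a nonempty subset of size at most $D$ that controls every element of $X$.
\item $G(\cC')$ is the set of states $s$ such that $\cC'$ controls $(s,a)$ for all $a$.
\item \textsc{Fit} returns an $f\in\cF$ that minimizes $\max_{z\in\cC}|f(z)-y_z|$. This function replaces $w^\top\phi$ throughout.
\end{itemize}
Appendices~\ref{app:explore} and~\ref{app:plan} do not use linearity, so it suffices to verify (P1) and (P2).

In the proof of Lemma~\ref{lem:escape}, take the union bound over all choices of at most $D$ positions in the list $X$. There are at most $((Nn+1)|\cA|+1)^D$ choices, and each determines a good set from at most $D$ rollouts. With $m_0$ polynomial in $D,H,1/\xi$ and $\log(|\cA|/\delta)$, every call then satisfies $\sum_{z\in Z}e_z(\cC')\le\xi/(4H)$, with probability at least $1-\delta/2$.

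On this event, the two functions in (P1) differ by at most $\xi/2+\xi/8$ on $\cC_k$. Their approximations in $\cF$ differ by at most $\xi$ there, and hence by at most $\eta/2$ on $G(\cC_k)\times\cA$. The functions themselves thus differ by at most $\eta/2+\xi/8\le\eta$ on that set. This proves (P1).

There are at most $(nJ+1)|\cR||\cF|^{n+1}$ regular calls, and their targets are bounded by $7H$. Take $m$ polynomial in $D,H,1/\xi$ and $\log(|\cF||\cR|/\delta)$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta/2$, all regular calls satisfy $|y_z-\E_zY|\le\xi/8$ for all $z\in\cC$.

Under the hypothesis of (P2), some $f^*\in\cF$ is within $\xi/8$ of $\tilde Q$. By \eqref{eq:trunc},
\[
|y_z-f^*(z)|\le\xi/8+\xi/4+\xi/8=\xi/2\qquad(z\in\cC).
\]
The fitted function is therefore within $\xi$ of $f^*$ on $\cC$, and within $\eta/2+\xi/8\le\eta$ of $\tilde Q$ on $G\times\cA$. This proves (P2). The sub-optimality bound is \eqref{eq:final}, and the number of queries is at most $n(2nDm_0+Dm)$. \qed

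\end{document}
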